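# HIDDEN SUPPORTS: WHEN A SPARSITY PRIOR YIELDS ORACLE PREDICTION SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In large-scale classification, only a few labels are possible for each input. Truncated conformal prediction exploits this, provided that a trained model already separates the possible labels from the rest. We determine when such a separation can be learned from one random label per example. The prior knowledge is an arbitrary class of maps from inputs to supports of size at most $s$, and each supported label has probability at least $\beta$. We prove three results. (i) A new parameter, the *hiding dimension* $D$, characterizes learnability: under exchangeability, recovering the support with error $\varepsilon$ takes between $D$ and $\tilde O(D/(\beta^2\varepsilon))$ examples, and the upper bound is tight in the worst case. (ii) For $s=1$, $D$ equals the DS dimension $d$, which characterizes multiclass learning. For every $s\ge2$ that characterization fails: with $K$ classes, the largest possible $D$ is asymptotically between $d(s-1)\ln\ln K$ and $ds\ln\ln K$. (iii) The DS characterization is restored by $s$ labels per example, and not by $s-1$.

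## 1 INTRODUCTION

Conformal prediction (CP) turns a classifier into a set predictor with guaranteed coverage (Vovk et al., 2005). With many classes the sets can be large, even if few labels are possible for any one input. The paper *Truncated Conformal Prediction: A Sparsity-Aware Framework for Classification*, cited below as TCP, proposes to remove small estimated probabilities before calibration. Its oracle recovery result (Theorem 7 there) assumes that some threshold on the estimated probabilities already separates the true support from its complement. This leaves open the question:

*Which sparsity priors allow the support to be learned, and what does the number of classes cost?*

For deterministic labels the answer is known. Learning is possible exactly when the DS dimension is finite, and the number of classes costs nothing (Brukhim et al., 2022; Pabbaraju, 2026). One might expect the same when each input has two equally likely labels, since an example then shows half of the support.

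This expectation is false. Let the unknown be a long string. Each input divides the positions of the string into two parts, and its two labels are the two substrings. One complete support reveals the whole string. One label reveals only about half of what is still unknown. A string of length $\log K$ therefore survives about $\log\log K$ examples.

We show that this kind of hiding is the only obstruction, and we measure it. **First**, we define the hiding dimension and prove that it determines the sample complexity of every sparsity prior, up to logarithmic factors at fixed $\beta$ and accuracy (Theorem 5). The main step shows that random labels can replace labels chosen by a teacher. **Second**, we bound the hiding dimension by the DS dimension times $\log\log K$ and show that this is sharp, with the exact constant when $d=1$ (Theorem 7). With fewer examples, even marginal coverage can force very large sets. **Finally**, we find how many labels per example remove the dependence on $K$ (Theorem 8).

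## 2 RELATED WORK

Standard conformal scores include LAC (Sadinle et al., 2019) and APS (Romano et al., 2020). Their efficiency depends on the quality of the estimated probabilities. Useful conditional coverage is impossible in general without assumptions (Barber et al., 2021). We identify which assumptions on supports make it attainable at the oracle size.

Daniely & Shalev-Shwartz (2014) introduced the DS dimension, and Brukhim et al. (2022) proved that it characterizes multiclass learning. Hanneke et al. (2026a) proved an optimal Sauer lemma for it, and Pabbaraju (2026) obtained the optimal sample complexity. These results apply to our problem when every example displays its whole support. Recent work on multiple correct answers (Pour et al., 2026; Hanneke et al., 2026b) concerns returning a valid label, whereas our target is the whole support.

Several of our tools have earlier sources. Learning a list before selecting from it is the plan of Brukhim et al. (2022), and Cohen et al. (2025) build lists by multiplicative weights. Lemma 12 is a weighted form of the shattering arguments of Karpovsky & Milman (1978) and Pajor (1985). Passing repeatedly to a rare pattern gives doubly logarithmic teaching bounds in Moran et al. (2015). Our lower bounds borrow from replicated secret sharing (Ito et al., 1987) and from the device of labels that name the hypothesis (Daniely & Shalev-Shwartz, 2014).

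## 3 SPARSITY PRIORS AND THE HIDING DIMENSION

**Notations.** The feature space $\mathcal X$ and label space $\mathcal Y$ are countable, which avoids questions of measurability. Let $\mathcal A$ be the family of nonempty subsets of $\mathcal Y$ with at most $s$ elements. Write $[n]=\{1,\dots,n\}$, and let $y_{-i}$ be the vector $y$ without its $i$-th entry. The letter $C$ denotes an absolute constant.

**Definition 1** (Sparsity Prior). *An $s$-sparse prior is a class $\mathcal S$ of at least two maps $S:\mathcal X\to\mathcal A$. Fix $0<\beta\le1/s$. A conditional distribution $\pi$ is compatible with $S$ if, for every $x$,*
$$\pi_y(x)\ge\beta\quad\text{for }y\in S(x),\qquad \pi_y(x)\le\beta/10\quad\text{for }y\notin S(x).$$
*It is exactly sparse if $\pi_y(x)=0$ outside $S(x)$.*

The probabilities are otherwise arbitrary. All our lower bounds use exactly sparse distributions. In that case $S(x)$ is the smallest set with conditional coverage $1-\alpha$ for every $\alpha<\beta$, so we call it the *oracle set*.

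The features $X_1,\dots,X_{n+1}$ are exchangeable. Given the features, the labels $Y_j\sim\pi(X_j)$ are independent. A possibly randomized procedure sees $n$ labeled examples and $X_{n+1}$, and outputs a set $\hat S$. The minimax error is
$$\mathrm{err}_n(\mathcal S)=\inf_{\hat S}\ \sup\ \mathbb P\big(\hat S\ne S(X_{n+1})\big).$$
The supremum is over $S\in\mathcal S$, compatible $\pi$, and exchangeable feature laws.

**Definition 2** (DS Dimension). *A nonempty finite set of vectors is a pseudo-cube if, for each member and each coordinate, another member differs from it in that coordinate only. The DS dimension $d$ of $\mathcal S$ is the supremum of the $k$ such that, for some $x_1,\dots,x_k$, the patterns $(S(x_1),\dots,S(x_k))$ contain a pseudo-cube. Each support is treated here as one symbol.*

**Definition 3** (Hiding Dimension). *Let $\mu$ be a finitely supported distribution on $\mathcal S$, and let $x_1,\dots,x_k$ be points, not necessarily distinct. Draw $S\sim\mu$, and then draw each $Y_j$ independently and uniformly from $S(x_j)$. We say that $\mu$ hides the sequence if*
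$$\mathbb P\big(S(x_i)=A\mid Y_{-i}=y_{-i}\big)\le\tfrac12\tag{1}$$
*for every $i$, every $A$, and every $y_{-i}$ of positive probability. The hiding dimension $D$ is the supremum of the lengths of hidden sequences.*

Condition (1) is a finite system of linear inequalities in $\mu$. It must hold at every position and for every label vector, however unlikely. By averaging, subsequences of hidden sequences are hidden.

The uniform distribution on a pseudo-cube satisfies (1) even given the other supports, so $1\le d\le D$. If all supports are cells of one known partition, a label determines its support, and the patterns of a hiding distribution form a pseudo-cube. Then $D=d$. In particular, $D=d$ when $s=1$.

**Definition 4** (Hints). *The prior is guessable from $h\ge1$ hints if, for each $\boldsymbol x\in\mathcal X^{h+1}$, there are maps $G^{\boldsymbol x}_i:\mathcal Y^h\to\mathcal A$, $i\in[h+1]$, with the following property. For every $S\in\mathcal S$, there exist a position $i$ and labels $y_j\in S(x_j)$, $j\neq i$, such that $G^{\boldsymbol x}_i(y_{-i})=S(x_i)$.*

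This is a weak requirement. A teacher who knows $S$ chooses both the position to be guessed and the labels to be shown.

## 4 ITERATED TRUNCATION AND THEORETICAL GUARANTEES

Section 4.1 describes the procedure, and Section 4.2 states the characterization. Section 4.3 treats the number of classes, and Section 4.4 gives two examples. Proofs are in Appendix B.

### 4.1 ITERATED TRUNCATION FRAMEWORK

Put $N=n+1$, and let $U=\{X_1,\dots,X_N\}$ be the unordered set of features. A *menu* $M$ assigns to each $x$ a finite family $M(x)\subseteq\mathcal A$ of candidate supports.

Suppose $|M(x)|\le L$ for all $x$, and let $k=\lceil c_0d\ln N\rceil$ for an absolute constant $c_0$. Sample compression (Appendix A) gives a nonempty class $\mathcal G(M)$ of maps $\mathcal X\to\mathcal A$, determined by $M$ and $U$, with
$$|\mathcal G(M)|\le(2NL)^k.\tag{2}$$
For every $S\in\mathcal S$, some $g^*\in\mathcal G(M)$ satisfies
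$$g^*(x)=S(x)\quad\text{whenever }x\in U\text{ and }S(x)\in M(x).\tag{3}$$

---
**Algorithm 1** Iterated Truncation

Set $R=\lceil\log_2N\rceil$ and $m=\lfloor n/(2R+2)\rfloor$. Block $0$ holds the first $\lceil n/2\rceil$ examples. Blocks $1,\dots,R+1$ hold the next $m$ examples each.

1. **List.** Choose any $h$ examples of block $0$ in any order, insert $x$ at any position, and apply the guessing rule to their observed labels. Let $M_0(x)$ contain all resulting guesses.
2. **Truncate.** For $r=1,\dots,R$, set $\lambda_r=N^{-4s\,2^{R-r}}$ and give weight one to each $g\in\mathcal G(M_{r-1})$. For each example $t$ of block $r$, in order:
   - Let $p_t(y\mid x)$ be the weighted fraction of maps with $y\in g(x)$.
   - Put $M^t(x)=\{A\in\mathcal A:\prod_{y\in A}p_t(y\mid x)>\lambda_r\}$.
   - Multiply the weight of each $g$ with $Y_t\in g(X_t)$ by $1+1/(m\,p_t(Y_t\mid X_t))$.

   Let $M_r(x)$ be the union of the $M^t(x)$ over block $r$.
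3. **Select.** Give weight one to each $g\in\mathcal G(M_R)$, and choose $t$ uniformly from block $R+1$. For each $j<t$ in that block, multiply the weight of $g$ by
$$\exp\big(\mathbb I\{Y_j\in g(X_j)\}-\tfrac25\beta|g(X_j)|\big).\tag{4}$$
Draw $g$ in proportion to its weight, and output $g(X_N)$.

---

The truncation level rises as the model improves, with $\lambda_{r+1}=\sqrt{\lambda_r}$. TCP observes a similar rise empirically during training.

### 4.2 ORACLE RECOVERY AND COVERAGE GUARANTEE

**Theorem 5** (Characterization of Oracle Recovery). *For every $s$-sparse prior, every $0<\beta\le1/s$ and every $n\ge1$,*
$$\mathrm{err}_n(\mathcal S)\ge\frac12\ \text{ if }n<D,\qquad \mathrm{err}_n(\mathcal S)\le\frac{24D+Cd\ln^3(n+1)}{\beta^2n}.\tag{5}$$
*If $\mathcal S$ is guessable from $h$ hints, the upper bound also holds with $h$ in place of $D$. The following are equivalent:*

*(a) $\mathrm{err}_n(\mathcal S)\to0$.*

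*(b) For some $n$, some procedure has worst-case error below $1/2$ when the features are i.i.d. and the labels are uniform on their supports.*

*(c) $D<\infty$.*

*(d) $d<\infty$, and $\mathcal S$ is guessable from finitely many hints.*

Since $d\le D$, error $\varepsilon<1/2$ requires at least $D$ examples and is achieved with $\tilde O(D/(\beta^2\varepsilon))$. The upper bound has a very weak premise. It needs only that every candidate $\mu$ on $D+1$ points violate (1) at one position and one label vector, which may have exponentially small probability.

Calibration protects against an incorrect prior.

**Corollary 6** (Conformal Oracle Sets). *Let $D<\infty$, and let $\varepsilon_n$ be the upper bound in (5). Run Algorithm 1 with $h=D$, and fix its random seed to obtain a map $x\mapsto\hat S(x)$. Apply split CP with score $\mathbb I\{y\notin\hat S(x)\}$ and $n'\ge1/\alpha$ further examples. The resulting set has coverage at least $1-\alpha$ for all exchangeable data. If the prior holds with exact sparsity, it equals the oracle set with probability at least $1-(1+2/\alpha)\varepsilon_n$.*

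### 4.3 IMPACT OF THE NUMBER OF CLASSES

**Theorem 7** (The Doubly Logarithmic Law). *Fix $d\ge1$ and $s\ge2$, and put $\kappa=\ln\frac{s}{s-1}$. Let $D^*(K)$ be the largest hiding dimension of an $s$-sparse prior with $K$ labels and DS dimension at most $d$.*

*(i) As $K\to\infty$,*
$$(1-o(1))\,\frac{d\ln\ln K}{\ln\frac{s}{s-1}}\ \le\ D^*(K)\ \le\ (1+o(1))\,\frac{\ln\ln K}{\ln\frac{ds}{ds-1}}.$$

*(ii) Fix $\alpha\in(0,1)$ and $\eta\in(0,1/2)$. For all large $K$, there are such a prior and an i.i.d. feature law with the following property. Let the labels be uniform on their supports, and let $n\le(1-2\eta)d\ln\ln K/\kappa$. Any procedure with marginal coverage $1-\alpha$ for all $S\in\mathcal S$ has, for some $S$, expected set size at least*
$$(1-\alpha)\exp\big((\ln K)^{\eta/2}\big).$$

The two coefficients in (i) lie between $d(s-1)$ and $ds$, and they coincide when $d=1$. With Theorem 5, this shows that the worst-case sample complexity is $\Theta(\log\log K)$ when the other parameters are fixed. The conclusion holds for both i.i.d. and exchangeable features.

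In the hard prior, each hypothesis has disjoint supports at distinct points. Thus the lower bound also applies to the group sparsity of TCP when the groups are unknown.

**Theorem 8** (Number of Labels per Example). *Suppose each example carries $b\ge1$ independent labels. If $b\ge s$, the minimax error of an $s$-sparse prior tends to zero if and only if $d<\infty$. If $b<s$, there is an $s$-sparse prior with $d=1$ whose minimax error is at least $1/2$ for every $n$.*

### 4.4 TWO EXAMPLES

The first example shows that the factor $\beta^{-2}$ in (5) is necessary, although each supported label appears with probability at least $\beta$.

**Example 9** (The Rate Is Tight). *For all $D\ge1$ and $\beta\le1/2$, there is a $2$-sparse prior of hiding dimension $D$ with*
$$\mathrm{err}_n(\mathcal S)\ge\min\Big\{\frac14,\ \frac{D}{16\beta^2(n+1)}\Big\}.$$

The second shows that (1) cannot be weakened to the requirement that two supports remain possible, which is how the DS dimension is defined.

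**Example 10** (The Weights Are Necessary). *For every $J$, there is a finite $2$-sparse prior on $J$ points in which labels at any $J-1$ points never determine the remaining support. Yet $d\le2$ and two hints suffice, so its sample complexity is bounded independently of $J$.*

## 5 CONCLUSION

A sparsity prior yields oracle prediction sets exactly when its hiding dimension is finite. Two possible labels per input already separate this condition from the one for deterministic labels, and the worst-case cost is doubly logarithmic in the number of classes.

The results are statistical, and Algorithm 1 is not computationally efficient in general. They concern the support, not the probabilities within it. For an arbitrary prior with i.i.d. features, our proof gives only a lower bound of order $\sqrt D$. We also leave open the logarithmic factors in (5) and the exact constant in Theorem 7 for $d>1$.

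## REFERENCES

- *Truncated Conformal Prediction: A Sparsity-Aware Framework for Classification.* Manuscript (TCP).
- R. F. Barber, E. Candès, A. Ramdas, R. Tibshirani. The limits of distribution-free conditional predictive inference. *Information and Inference*, 2021.
- N. Brukhim, D. Carmon, I. Dinur, S. Moran, A. Yehudayoff. A characterization of multiclass learnability. *FOCS*, 2022.
- A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran, Q. Zhang. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. Preprint, 2025.
- A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.
- S. Hanneke, Q. Meng, S. Moran, A. Shaeiri. An optimal Sauer lemma over $k$-ary alphabets. arXiv:2604.12952, 2026a.
- S. Hanneke, F. Mansouri, A. F. Pour, A. Shaeiri, K. Wang. PAC learning with multiple correct answers. arXiv:2611.05133, 2026b.
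- M. Ito, A. Saito, T. Nishizeki. Secret sharing scheme realizing general access structure. *Globecom*, 1987.
- M. Karpovsky, V. Milman. Coordinate density of sets of vectors. *Discrete Mathematics*, 1978.
- S. Moran, A. Shpilka, A. Wigderson, A. Yehudayoff. Compressing and teaching for low VC-dimension. *FOCS*, 2015.
- C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.
- A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach.* Hermann, 1985.
- A. F. Pour, F. Mansouri, S. Ben-David. Learning with multiple correct answers: regret bounds under different feedback models. arXiv:2602.09402, 2026.
- Y. Romano, M. Sesia, E. Candès. Classification with valid and adaptive coverage. *NeurIPS*, 2020.
- M. Sadinle, J. Lei, L. Wasserman. Least ambiguous set-valued classifiers with bounded error levels. *JASA*, 2019.
- V. Vovk, A. Gammerman, G. Shafer. *Algorithmic Learning in a Random World.* Springer, 2005.

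# Appendix

## A RESULTS USED FROM EARLIER WORK

We use two facts about a multiclass class of finite DS dimension $d\ge1$.

**Compression** (Pabbaraju, 2026). There is a reconstruction map from finite sequences of labeled examples to classifiers with the following property. From every realizable sample of size at most $N$, where $N\ge2$, one can select a sequence of at most $k=\lceil c_0d\ln N\rceil$ examples whose reconstruction is correct on the whole sample.

Apply this to $\mathcal S$ with label space $\mathcal A$. Let $\mathcal G(M)$ consist of the reconstructions of all sequences of at most $k$ pairs $(x,A)$ with $x\in U$ and $A\in M(x)$. Counting these sequences gives (2). Compressing the sample $\{(x,S(x)):x\in U,\ S(x)\in M(x)\}$ gives (3).

**Sauer bound** (Hanneke et al., 2026a). A set $H\subseteq[L]^v$ of DS dimension at most $d$ satisfies
$$|H|\le\sum_{i\le d}\binom vi(L-1)^i\le(vL)^d.\tag{6}$$

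## B THEORETICAL JUSTIFICATIONS

### B.1 PROOF OF THEOREM 5

Lemma 11 turns the failure of hiding into a guessing rule. Lemmas 12 and 13 replace the teacher by random labels. Lemmas 14 and 15 reduce the resulting menu to one support.

**Lemma 11.** *A prior of finite hiding dimension $D$ is guessable from $D$ hints.*

*Proof.* Fix $\boldsymbol x\in\mathcal X^{D+1}$ and a nonempty finite $H\subseteq\mathcal S$. Let
$$q_i(y\mid S)=\prod_{j\ne i}\frac{\mathbb I\{y_j\in S(x_j)\}}{|S(x_j)|}.$$
No distribution $\mu$ on $H$ satisfies all the inequalities
$$\sum_{S\in H}\mu(S)\,q_i(y\mid S)\big(\mathbb I\{S(x_i)=A\}-\tfrac12\big)\le0.$$
Only the finitely many $y$ and $A$ that occur in $H$ matter. By the minimax theorem, there are finitely supported weights $w(i,y,A)\ge0$ such that, for every $S\in H$,
$$\sum_{i,y}q_i(y\mid S)\Big(w(i,y,S(x_i))-\tfrac12\sum_Aw(i,y,A)\Big)>0.$$
Let $G_i(y)$ be the set carrying more than half of the weight $w(i,y,\cdot)$, and let it be arbitrary if there is none. For every $S\in H$, some term of the last sum is positive. For that term, $y_j\in S(x_j)$ for all $j\ne i$, and $G_i(y)=S(x_i)$.

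To pass to all of $\mathcal S$, let guesses take values in the one-point compactification $\mathcal A\cup\{\infty\}$ of the discrete space $\mathcal A$. The space of guessing rules is then compact. The rules that succeed for a given $S$ form a finite union of closed sets, because supports are finite. We have shown that these closed sets have the finite intersection property. Hence one rule succeeds for all $S$. Replace its values $\infty$ arbitrarily. $\square$

For the next lemma, fix nonempty finite sets $B_1,\dots,B_v\subseteq\mathcal Y$. Say that $E\subseteq\mathcal Y^v$ *fills* $T\subseteq[v]$ if every vector of $\prod_{j\in T}B_j$ is the restriction of a member of $E$. In particular, $E$ fills $\emptyset$ exactly when $E$ is nonempty.

**Lemma 12.** *Let $Y_1,\dots,Y_v$ be independent, with $\mathbb P(Y_j=y)\ge\beta$ for all $y\in B_j$. Let $T$ contain each index independently with probability $\beta$. Then, for every $E$,*
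$$\mathbb P(Y\in E)\le\mathbb P(E\text{ fills }T).$$

*Proof.* We use induction on $v$, and the case $v=0$ is immediate. Let $E_y\subseteq\mathcal Y^{v-1}$ be the section of $E$ with last entry $y$. For $T'\subseteq[v-1]$, put $f_y(T')=\mathbb I\{E_y\text{ fills }T'\}$. These values are $0$ or $1$, so
$$\sum_y\mathbb P(Y_v=y)f_y(T')\le(1-\beta)\max_yf_y(T')+\beta\min_{y\in B_v}f_y(T').$$
If the maximum is $1$, then $E$ fills $T'$. If the minimum is $1$, then $E$ fills $T'\cup\{v\}$. Now average over $T'=T\cap[v-1]$. The right side becomes at most $\mathbb P(E\text{ fills }T)$. By induction, the left side becomes at least $\mathbb P(Y\in E)$. $\square$

**Lemma 13.** *Suppose $\mathcal S$ is guessable from $h$ hints and $\pi_y(x)\ge\beta$ on $S(x)$. Then $|M_0(x)|\le N^{2N}$ for every $x$, and*
$$\mathbb P\big(S(X_N)\notin M_0(X_N)\big)\le\frac{2h}{\beta n}.$$

*Proof.* The menu is empty if $h>N$. Otherwise it has at most $(h+1)N^h\le N^{2N}$ entries.

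Say that an index set $T$ *explains* $u\notin T$ if Step 1 can produce the guess $S(X_u)$ for $X_u$ from examples in $T$, when their labels are chosen freely from their supports. In any index set $V$, at most $h$ indices $u$ are unexplained by $V\setminus\{u\}$. Indeed, among any $h+1$ indices, Definition 4 provides one that is explained by the others. By exchangeability, for each fixed subset $T$ of block $0$,
$$\mathbb P(T\text{ does not explain }N)\le\frac h{|T|+1}.$$

Condition on the features, and put $v=\lceil n/2\rceil$ and $B_j=S(X_j)$. Let $E$ be the set of label vectors of block $0$ for which $S(X_N)\notin M_0(X_N)$. If $T$ explains $N$, then some choice of supported labels on $T$ forces $S(X_N)$ into the menu, so $E$ does not fill $T$. Apply Lemma 12 and average over the features:
$$\mathbb P\big(S(X_N)\notin M_0(X_N)\big)\le\mathbb E\,\frac h{\mathrm{Bin}(v,\beta)+1}\le\frac h{\beta(v+1)}\le\frac{2h}{\beta n}.\qquad\square$$

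**Lemma 14.** *Fix points $x_1,\dots,x_m$, a finite class $\mathcal G$ of maps into $\mathcal A$, and $g^*\in\mathcal G$. Let the labels be independent and compatible with $S$. Starting from unit weights, draw $g_t$ after applying (4) to the first $t-1$ examples. Then*
$$\sum_{t=1}^m\mathbb P\big(g_t(x_t)\ne S(x_t)\big)\le\frac6\beta\Big(\ln|\mathcal G|+2\,\#\{t:g^*(x_t)\ne S(x_t)\}\Big).$$

*Proof.* Write $B=S(x_t)$, and let $\pi(\cdot)$ denote probability at $x_t$. Let $Z_t(A)$ be the factor (4) for the set $A$, divided by the factor for $B$. Then
$$\mathbb EZ_t(A)=\big(1+(e-1)\pi(A\setminus B)-(1-e^{-1})\pi(B\setminus A)\big)\,e^{\frac25\beta(|B\setminus A|-|A\setminus B|)}.$$
Compatibility gives $\pi(A\setminus B)\le\beta|A\setminus B|/10$ and $\pi(B\setminus A)\ge\beta|B\setminus A|$. Using $1+u\le e^u$, we obtain
$$\mathbb EZ_t(A)\le e^{-\beta|A\triangle B|/5}\le1-\tfrac\beta6\,\mathbb I\{A\ne B\}.$$
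Let $W_t=\sum_g\prod_{j<t}Z_j(g(x_j))$. By Jensen's inequality,
$$\mathbb E\ln\frac{W_{t+1}}{W_t}\le-\frac\beta6\,\mathbb P\big(g_t(x_t)\ne S(x_t)\big).$$
Moreover $Z_t(B)=1$, and $\ln Z_t(A)\ge-2$ for all $A$ because $\beta s\le1$. Thus $\ln W_{m+1}\ge-2\,\#\{t:g^*(x_t)\ne S(x_t)\}$. Sum over $t$ and use $W_1=|\mathcal G|$. $\square$

**Lemma 15.** *Let $M_0$ be any menu computed from block $0$, with at most $N^{2N}$ entries per point. Put $e_r=\mathbb P(S(X_N)\notin M_r(X_N))$. Then Steps 2 and 3 have error at most*
$$\frac{12e_0}\beta+\frac{Cd\ln^3N}{\beta^2n}.$$

*Proof.* If $m=0$, then $n$ is bounded and the claim is trivial for large $C$. Assume $m\ge1$. Put $\ell_r=4s\,2^{R-r}\ln N$ for $0\le r\le R$, so that $\lambda_r=e^{-\ell_r}$.

*Menu sizes.* Since $\sum_yp_t(y\mid x)\le s$,
$$\sum_A\prod_{y\in A}p_t(y\mid x)\le\prod_y\big(1+p_t(y\mid x)\big)\le e^s.$$
Hence $|M_r(x)|\le me^{s+\ell_r}\le e^{2\ell_r}$ for $r\ge1$. The bound $|M_0(x)|\le e^{2\ell_0}$ holds by assumption. By (2),
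$$\ln|\mathcal G(M_r)|\le3k\ell_r\qquad(0\le r\le R).\tag{7}$$

*One truncation round.* Fix $r\ge1$, and condition on all features and all earlier blocks. Choose $g^*\in\mathcal G(M_{r-1})$ as in (3). Each update multiplies the total weight by at most $1+1/m$. By (7), the final log-weight of $g^*$ is therefore at most $3k\ell_{r-1}+1\le7k\ell_r$. This log-weight starts at zero and never decreases.

Let $F_t$ be the event that $S(X_t)\in M_{r-1}(X_t)\setminus M^t(X_t)$. It is determined before $Y_t$ is drawn. On $F_t$ we have $g^*(X_t)=S(X_t)$, so the conditional expected increase of the log-weight of $g^*$ is at least
$$\beta\sum_{y\in S(X_t)}\ln\Big(1+\frac1{m\,p_t(y\mid X_t)}\Big)\ge\beta(\ell_r-s\ln m)\ge\tfrac34\beta\ell_r.$$
Consequently $\sum_t\mathbb P(F_t)\le10k/\beta$, both conditionally and unconditionally.

The menus $M_{r-1}$ and $M^t$ depend only on $U$ and on the examples before $t$. Exchanging $X_t$ and $X_N$ therefore gives
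$$\mathbb P(F_t)=\mathbb P\big(S(X_N)\in M_{r-1}(X_N)\setminus M^t(X_N)\big)\ge e_r-e_{r-1},$$
where we used $M^t\subseteq M_r$. Averaging over $t$ and summing over $r$ yields
$$e_R\le e_0+\frac{10kR}{\beta m}.$$

*Selection.* Apply Lemma 14 to the last block, conditionally on the features and the earlier blocks, with $g^*$ from (3). By exchangeability, the expected number of disagreements between $g^*$ and $S$ in that block is at most $me_R$. The same exchange of $X_t$ and $X_N$ shows that the error of Step 3 is the average of the $m$ errors in Lemma 14. By (7), it is at most
$$\frac6\beta\Big(\frac{12ks\ln N}{m}+2e_R\Big).$$
Finally use $s\le1/\beta$, $k=O(d\ln N)$, $R=O(\ln N)$ and $1/m=O(R/n)$. $\square$

*Proof of Theorem 5.* Lemmas 13 and 15 give the upper bound with $h$, and Lemma 11 permits $h=D$.

If $n<D$, present a hidden sequence of length $n+1$ in uniformly random order, with $S\sim\mu$ and uniform labels. By (1), any procedure is correct with probability at most $1/2$. Hence its error is at least $1/2$ for some $S$.

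Lemma 11 and $d\le D$ give (c)$\Rightarrow$(d). The upper bound gives (d)$\Rightarrow$(a), and (a)$\Rightarrow$(b) is immediate. For (b)$\Rightarrow$(c), take a hidden sequence of length $v$ and sample its positions independently and uniformly. Unless a position repeats, (1) applies. The worst-case error is therefore at least $\frac12\big(1-\binom{n+1}2/v\big)$. If $D=\infty$, letting $v\to\infty$ contradicts (b). $\square$

*Proof of Corollary 6.* Coverage is the usual split conformal guarantee. The conformal set equals $\hat S(x)$ unless at least $\lfloor\alpha(n'+1)\rfloor\ge\alpha n'/2$ calibration scores equal one. Under exact sparsity, each score equals one with probability at most $\varepsilon_n$. Markov's inequality bounds the probability of this exception by $2\varepsilon_n/\alpha$. Add the error $\varepsilon_n$ at the test point. $\square$

### B.2 PROOF OF THEOREM 7

**Upper bound.** Let $\mu$ hide a sequence of length $v$. Condition on any label of positive probability at one position, and delete that position. By (1), the posterior hides the remaining positions. We repeat this operation with labels chosen as follows.

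Let $H$ be the set of patterns that the current posterior gives to the remaining positions, and put $u=\ln|H|$. Choose a position with the largest number $L$ of distinct supports. Relabeling each coordinate separately and applying (6) gives
$$\ln L\ge u/d-\ln v.$$
At least $L^{1/s}$ distinct labels occur at this position, and each pattern contains at most $s$ of them. Some label therefore occurs in at least one and at most $s|H|L^{-1/s}$ patterns. Condition on that label. The new value $u'$ satisfies
$$u'\le u+\ln s-\frac1s\Big(\frac ud-\ln v\Big).$$
With $u_*=d\ln v+ds\ln s$, this reads
$$u'-u_*\le\Big(1-\frac1{ds}\Big)(u-u_*).$$

Initially $L\le K^s$, so (6) gives $u-u_*\le ds\ln K$. Let
$$t=\Big\lceil\ln\ln K\Big/\ln\tfrac{ds}{ds-1}\Big\rceil.$$
If $v\le t$, we are done. Otherwise, after $t$ steps we have $u\le u_*+ds$.

Now run the predictor of Lemma 14 on the remaining $v-t$ positions, with $\mathcal G=H$ and $\beta=1/s$. For every pattern in $H$, it makes at most $6su$ mistakes in expectation. Under the posterior, (1) shows that each prediction is wrong with probability at least $1/2$. Hence
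$$v\le t+12ds\big(\ln v+s\ln s+s\big).$$
For fixed $d$ and $s$, this gives $v\le(1+o(1))t$.

**The hard prior.** Put $r=\lfloor(1-\eta)\ln\ln K/\kappa\rfloor$ and $J=r^3$. We need a set $\Omega\subseteq[s]^J$ with the following property.

> $(\star)$ For all distinct $j_0,\dots,j_r\in[J]$ and all $a_0,\dots,a_r\in[s]$, some $\omega\in\Omega$ has $\omega_{j_0}=a_0$ and $\omega_{j_i}\ne a_i$ for $1\le i\le r$.

A uniformly random vector meets one such requirement with probability $e^{-\kappa r}/s$. There are at most $(Js)^{r+1}$ requirements. Independent sampling and a union bound give such a set with
$$|\Omega|\le s(\ln K)^{1-\eta}(r+1)\ln(Js)+1.$$

Let $q=\lceil\exp((\ln K)^{\eta/2})\rceil$ and $\mathcal X=[d]\times[J]$. A hypothesis consists of $d$ strings $z^1,\dots,z^d\in[q]^\Omega$. Its supports are
$$S(c,j)=\Big\{\big(c,j,a,\ z^c|_{\{\omega:\,\omega_j=a\}}\big):a\in[s]\Big\}.\tag{8}$$
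The number of labels is at most $dJsq^{|\Omega|}$, which is at most $K$ for large $K$.

Call $\{c\}\times[J]$ the $c$-th *copy*. One support in a copy determines $z^c$, so no pseudo-cube uses two points of the same copy. The DS dimension is therefore at most $d$.

**Lower bound in (i).** Draw the strings uniformly and use uniform labels. The index $a$ of each label is then uniform and independent of the strings. Given any observed labels, the entries of the strings that do not appear in them remain independent and uniform.

Take $r+1$ distinct points in each copy. Given the labels at all but one of these points, $(\star)$ shows that some entry of the corresponding string has not appeared. The remaining support determines that entry, so each of its values has posterior probability at most $1/q\le1/2$. Hence $D\ge d(r+1)$. Since $\eta$ is arbitrary, (i) follows.

**Proof of (ii).** Let the features be i.i.d. and uniform on $\mathcal X$. Let $E$ be the event that all $n+1$ features are distinct and at most $r$ training features lie in the copy of the test point. Collisions have probability $O(n^2/J)=o(1)$. The number of training features in that copy is binomial with mean at most $(1-2\eta)\ln\ln K/\kappa$. Chebyshev's inequality then gives $\mathbb P(E)=1-o(1)$.

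On $E$, property $(\star)$ shows that, whatever its index $a$, the test label contains an entry that has not appeared in training. Thus every value of the test label has posterior probability at most $1/(sq)$. For any valid prediction set $\mathcal C$, averaging over the strings gives
$$1-\alpha\le\mathbb P(E^c)+\frac{\mathbb E|\mathcal C|}{sq}.$$
Since $s\ge2$, we have $\mathbb E|\mathcal C|\ge(1-\alpha)q$ for large $K$. Some hypothesis attains at least this average. $\square$

### B.3 PROOF OF THEOREM 8

If $d=\infty$, apply the lower bound argument of Theorem 5 to uniform distributions on pseudo-cubes. It gives error at least $1/2$ even when the training supports are displayed in full.

Suppose $b\ge s$ and $d<\infty$. Regard each support as a single label in $\mathcal A$. This $1$-sparse prior has hiding dimension $d$, so Lemma 11 gives a guessing rule that uses $d$ complete supports as hints.

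Now regard the first $s$ labels of an example as one tuple. Every tuple in $S(x)^s$ has probability at least $\beta^s$, and one of these tuples lists all of $S(x)$. Reading each tuple as the set of its entries shows that the prior $x\mapsto S(x)^s$ is guessable from $d$ hints. Lemma 13 gives a menu for $S$ with $e_0\le2d/(\beta^sn)$. Lemma 15, applied with one label per example, gives an error tending to zero.

Suppose $b<s$. For each $J$, use (8) with one copy, $q=2$ and $\Omega=[s]^J$. Attach $J$ to every label, and extend each hypothesis periodically from $[J]$ to $\mathbb N$. Let $\mathcal S$ be the union of these classes over $J$. Any one support determines the hypothesis, so $d=1$.

Fix $n$ and $J$, draw the string uniformly, and use uniform labels and i.i.d. uniform features on $[J]$. Suppose the training features are distinct. At each training point $j$, choose $\omega_j$ to be an index absent from its $b$ labels, and choose the other coordinates of $\omega$ arbitrarily. The entry $z_\omega$ has not appeared, and the test support determines it. The error is therefore at least $\frac12(1-n^2/J)$. Let $J\to\infty$. $\square$

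### B.4 DETAILS FOR THE EXAMPLES IN SECTION 4.4

**Example 9.** Let $r=\lfloor1/(2\beta^2)\rfloor\ge1/(4\beta^2)$ and $\mathcal X=\{0\}\cup([D]\times[r])$. A hypothesis specifies a bit $\theta_c$ and a set $B_c\subseteq[r]$ for each $c\in[D]$. Call the pair $(\theta_c,B_c)$ the *name* of copy $c$. Put $S(0)=\{*\}$ and
$$S(c,j)=\begin{cases}\{\theta_c,\ *\},&j\notin B_c,\\ \{(\theta_c,B_c),\ 1-\theta_c\},&j\in B_c.\end{cases}$$
In each case the first label has probability $\beta$ and the second has probability $1-\beta$.

One point from each copy carries a pseudo-cube, so the hiding dimension is at least $D$. A hidden sequence cannot contain $0$. It also cannot contain two positions from one copy. If either position lies in $B_c$ with positive probability, observing the name there determines the other support. Otherwise, observing $\theta_c$ does so. The hiding dimension is therefore exactly $D$.

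Draw each $\theta_c$ uniformly, and put each $j$ in $B_c$ independently with probability $\beta$. Whatever the value of $\theta_c$, the labels at distinct points of copy $c$ are independently $0$, $1$, $*$ or the name, with probabilities
$$\beta(1-\beta),\qquad\beta(1-\beta),\qquad(1-\beta)^2,\qquad\beta^2.$$
With probability at least $1-r\beta^2\ge1/2$, no name appears in a given copy. Then $\theta_c$ remains uniform. Each support in that copy determines $\theta_c$, so any guess there fails with probability at least $1/2$.

Present $\min(n+1,Dr)$ distinct nonzero points, padded with copies of $0$ to length $n+1$, in uniformly random order. The error is at least $\frac14\min\{1,Dr/(n+1)\}$, which proves the claim. $\square$

**Example 10.** Let $\mathcal Y_J=\{0,1,2\}$ and $\mathcal Y_j=\mathcal Y_{j+1}^2$ for $j<J$. A hypothesis is any sequence of pairs $(a_j,b_j)\in\mathcal Y_j^2$ with $a_j=(a_{j+1},b_{j+1})$ for $j<J$. Put $S(j)=\{a_j,b_j\}$.

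Every vector $(b_1,\dots,b_J)$ occurs. Hence, whatever labels are seen at the other points, every label of $\mathcal Y_i$ remains possible at $i$. Since $|\mathcal Y_i|\ge3$, the support there is not determined.

Two hints nevertheless suffice. If a triple contains points $j<j'$, the hint $a_j$ determines $S(j')$. If all three points coincide, two hints list the support.

Finally, $S(j)$ leaves at most two choices for $a_j$, and hence at most two patterns on the later points. A pseudo-cube on three points would have at least three such patterns for a fixed support at the earliest point. Thus $d\le2$, and Theorem 5 applies with $h=2$. $\square$
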